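\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}

\begin{document}
\title{Non-Linear Function Computation Broadcast\\ via Random Orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In computation broadcast, a master node observes i.i.d.\ copies of $N$ datasets over a finite field and sends one message to $K$ users, each of whom holds some of the datasets and wants a function of all of them. Deylam Salehi, Kizhakke Purakkal, and Malak bounded the optimal rate by means of the independent sets of a broadcast graph. We give an elementary proof of their theorem. Our message names an ordering of the candidate descriptions of the source, and each user takes the first candidate that is likely given its side information. The analysis needs only the weak law of large numbers and the fact that the first element of a randomly ordered set is uniform. It uses no binning and no covering, packing, or matching lemma. The converse was originally stated without a constraint on its auxiliary variable. We prove it under a decodability constraint, with one auxiliary variable per user for arbitrary decoders, and with a common auxiliary variable for causal decoders. An example shows that the latter form fails for arbitrary decoders.
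\end{abstract}

\section{Introduction}
\label{sec:intro}

A server in a distributed computing system often has to answer several users at once, each of whom stores part of the data and needs a different function of it. One well-chosen broadcast can then be much shorter than separate replies. The computation broadcast problem~\cite{SunJafar,RaviDey} asks how short it can be. For any number of users and arbitrary, possibly non-linear, demands, Deylam Salehi, Kizhakke Purakkal, and Malak~\cite[Theorem~1]{DKM} gave an achievable rate $R_{ach}$ and a converse bound $R_{con}$. This paper gives a simpler proof of that theorem.

\subsection{Motivation and Contributions}

The achievability proof in~\cite{DKM} compresses the source with a random codebook and then bins the codewords. Its three error events are handled by the covering, conditional typicality, and packing lemmas. These tools were designed for an encoder that does not see the side information. In computation broadcast, the master node sees all of it. It can therefore run every decoder on every possible message and send a message that works. Only the existence of such a message needs proof.

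Our contributions are the following.
\begin{itemize}
\item We prove that $R_{ach}$ is achievable in the full generality of~\cite{DKM} (Theorem~\ref{theo:main}(i)). Each user has a list of candidate descriptions, and each message is a random ordering of all descriptions. A message works if the first element of the union of the lists is correct and lies on every list. The probability of this event is a ratio of two set sizes, and the exponent of this ratio gives the rate.

\item We prove the converse and determine its scope. As printed in~\cite{DKM}, it minimizes over an unconstrained auxiliary variable, so its value is zero. The intended constraint is that the demands be decodable. Under this constraint, we prove the bound with one auxiliary variable per user for arbitrary decoders (Theorem~\ref{theo:main}(ii)). We also prove it with a common auxiliary variable for causal decoders, which is the form of decoder used in the converse argument of~\cite{DKM} (Theorem~\ref{theo:main}(iii)). With a common auxiliary variable and arbitrary decoders, the bound is false (Example~\ref{ex:converse}).
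\end{itemize}

\subsection{State of the Art}

\textbf{Graph-based compression:}
Coding by random independent sets is due to K\"orner~\cite{Korner}, and Orlitsky and Roche~\cite{OrlRoc} applied it to computing with side information. Ravi and Dey~\cite[Theorem~3]{RaviDey} obtained $R_{ach}$ for two users with complementary side information. Both~\cite{RaviDey} and~\cite{DKM} follow the compress-bin method of~\cite{WynZiv,HeeBer}, as presented in~\cite{ElGKim}. The extended version~\cite{MKD} of~\cite{DKM} observes that the graph-based rate need not be optimal and develops multi-letter converses. Our converse arguments are standard: one is the cut-set bound, and the other is the single-letterization used in~\cite{RaviDey,DKM} and, for causal side information, in~\cite{WeiElG}.

\textbf{Alternatives to covering and packing:}
Bounds of this type can also be derived from the output statistics of random binning~\cite{YAG} or from the likelihood encoder~\cite{SCP}. The shortest earlier route that we know is the proof of the Wyner--Ziv theorem by Li and Anantharam~\cite{LiAna}, followed by a union bound over the users. There, the encoder and the decoder select points of a shared Poisson process with different weights. One shows that the encoder's point has the prescribed distribution, and the Poisson matching lemma bounds the conditional probability that the decoder selects another point. Our proof needs neither step. The encoder does not simulate a distribution, and the analysis never conditions on its choice.

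\textbf{Random orderings and repeated trials:}
Letting several parties take the first elements of their sets in a shared random order is Broder's min-hash~\cite{Broder}. Repeating a random trial until it succeeds is the usual way to round a fractional cover (cf.~\cite{Lovasz}). In communication complexity, the index of an accepted sample is sent in~\cite{HJMR}, and shared sampling with a small success probability is used in~\cite{KLLRX}. The closest relative of our counting step is the equality of the fractional chromatic number and its local version, due to K\"orner, Pilotto, and Simonyi~\cite{KPS}. A directed variant is proved by a random choice of colors in~\cite[Theorem~4]{STZ}, and local colorings are applied to index coding in~\cite{SDL}. Our contribution is to observe that these ideas yield $R_{ach}$ directly. No result from these works is assumed below.

\section{System Model}
\label{sec:model}

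We use the model of~\cite{DKM}. The datasets $X=(X_1,\dots,X_N)$ have an arbitrary distribution on $\mathbb{F}_q^N$, with support $\mathcal{X}$. User $i\in[K]=\{1,\dots,K\}$ holds a subset $S_i=s_i(X)$ of the datasets and demands $f_i=f_i(X)$. The master node observes a block $\bX=(X(1),\dots,X(n))$ of i.i.d.\ copies of $X$. Bold letters denote blocks of length $n$, and the functions $s_i$ and $f_i$ act on blocks letter by letter. All random variables take finitely many values, and logarithms are to base $q$.

A code consists of a message $M=\psi(\bX)$ and $K$ decoders, the $i$-th of which estimates $f_i(\bX)$ from $(M,\bS_i)$. Its rate is $H(M)/n$, and its error probability is the probability that some estimate is wrong. We call the code \emph{exact} if this probability is zero, which is the recovery condition
\begin{equation}
H(f_i(\bX)\mid M,\bS_i)=0,\qquad i\in[K],
\end{equation}
of~\cite{DKM}. Let $R^*$ be the infimum of the rates of exact codes of all lengths. The decoders are \emph{causal} if the $t$-th output of user $i$ depends only on $M$ and $S_i(1),\dots,S_i(t)$, for all $i$ and $t$.

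Allowing a vanishing error probability does not change the optimal rate. Indeed, given a code with error probability $\epsilon$, the master node can test whether some user will err. It sends a flag, followed by $\bX$ if so and by $M$ otherwise. The new message $M'$ gives an exact code with
\begin{equation}
\label{eq:escape}
H(M')\le H(M)+1+\epsilon nN .
\end{equation}
Causal decoders stay causal. Hence our lower bounds for exact codes also hold asymptotically for codes with vanishing error.

\begin{defi}[{\bf Broadcast graph}~\cite{DKM}]
Two points $x,x'\in\mathcal{X}$ are adjacent if $s_i(x)=s_i(x')$ and $f_i(x)\ne f_i(x')$ for some $i\in[K]$. We write $\Gamma$ for the family of maximal independent sets of this graph. The notation $X\in W\in\Gamma$ means that $W$ is a random member of $\Gamma$ that contains $X$ with probability one.
\end{defi}

Points outside the support would be isolated vertices, so omitting them has no effect. By independence, all points $x$ of a set $w\in\Gamma$ with the same value of $s_i(x)$ have the same value of $f_i(x)$. Thus there are functions $g_i$ such that
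\begin{equation}
\label{eq:g}
f_i(x)=g_i(w,s_i(x))\quad\text{whenever } x\in w\in\Gamma .
\end{equation}
We say that a word $\bw\in\Gamma^n$ \emph{covers} $\bx$ if $x(t)\in w(t)$ for all $t$. By~\eqref{eq:g}, any word that covers the source block lets every user compute its demand.

All our lower bounds use one chain of inequalities. If $F$ and $B$ are functions of a random variable $Z$, and $F$ is determined by $(U,B)$, then
\begin{equation}
\label{eq:chain}
H(U)\ge I(Z;U)\ge I(Z;U\mid B)\ge H(F\mid B).
\end{equation}
The second inequality holds because $I(Z;U)=I(B;U)+I(Z;U\mid B)$. The third holds because $I(Z;U\mid B)\ge I(F;U\mid B)=H(F\mid B)$.

\section{$3$-User Computation Broadcast: Two Examples}
\label{sec:examples}

Both examples have $q=2$ and $N=K=3$. The first illustrates the two quantities that our code compares, and the second delimits the converse. The proof of Theorem~\ref{theo:main} does not depend on either.

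\begin{ex}[\textbf{Overlapping independent sets}]
\label{ex:overlap}
Let $X$ be uniform on $\{100,010,001,111\}$. Let $S_i=X_i$ and $f_i=(1-X_i)X_{i+1}$, with indices modulo $3$. The broadcast graph is a triangle on the unit vectors $e_1,e_2,e_3$ together with the isolated vertex $111$. Its maximal independent sets are $w_j=\{e_j,111\}$ for $j\in[3]$. Take $W=w_j$ when $X=e_j$, and take $W$ uniform on $\Gamma$ when $X=111$. Then
\[
H(W\mid S_i)=\tfrac13+\tfrac12\log_2 3,\qquad H(W\mid X)=\tfrac14\log_2 3 .
\]
In the code of Section~\ref{sec:main}, the first number governs how many words a user must consider. The second governs how many of them are correct and common to all users. The master node does not care which correct word is used, so it pays only the difference, and Theorem~\ref{theo:main}(i) gives $R^*\le\frac13+\frac14\log_2 3<0.73$ bits. In contrast, every $W$ that is a function of $X$ has $\max_i H(W\mid S_i)=1$.
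\end{ex}

\begin{ex}[\textbf{A common auxiliary variable does not give a general converse}]
\label{ex:converse}
Let $X_1,X_2,X_3$ be independent uniform bits. Users $1$ and $2$ hold $X_1$ and $X_2$, respectively, and both demand $X_1X_2$. User $3$ holds nothing and demands $X_3$.

For the first two users and the source $(X_1,X_2)$, take $W=\{00,11\}$ if $X_1X_2=1$, and $W=\{00,01,10\}$ otherwise. By Theorem~\ref{theo:main}(i), these two users can be served at any rate above $H(X_1X_2\mid X_1)=H(X_1X_2\mid X_2)=\frac12$. Sending the third dataset uncoded then shows that $R^*\le1.5$ bits.

Now suppose that a single variable $U$ satisfies $H(f_i\mid U,S_i)=0$ for all three users. Then $U$ determines $X_3$. Moreover, a value of $U$ that can occur with $(X_1,X_2)=11$ cannot occur with $10$, because of user $1$, or with $01$, because of user $2$. Hence $U$ and $B=X_1\vee X_2$ together determine $F=(X_1X_2,X_3)$. Since $S_3$ is empty, \eqref{eq:chain} gives
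\[
I(X;U\mid S_3)\ge H(F\mid B)=1+\tfrac34\,h(\tfrac13)>1.68,
\]
where $h$ is the binary entropy function. Thus every such $U$ has $\max_i I(X;U\mid S_i)>1.68>R^*$.
\end{ex}

\section{$K$-User Computation Broadcast: Achievability and Converse}
\label{sec:main}

We now state and prove~\cite[Theorem~1]{DKM}, with the constraint in its converse made explicit.

\begin{theo}
\label{theo:main}
The following hold for every instance of the model of Section~\ref{sec:model}.
\begin{enumerate}
\item[(i)] The optimal rate satisfies
\begin{equation}
\label{eq:ach}
R^*\le R_{ach}\triangleq\min_{X\in W\in\Gamma}\ \max_{i\in[K]} I(X;W\mid S_i).
\end{equation}
Moreover, for every $R>R_{ach}$ there are codes with $\lceil q^{nR}\rceil$ messages whose error probability tends to zero as $n\to\infty$.

\item[(ii)] The optimal rate satisfies
\begin{equation}
\label{eq:con}
R^*\ge R_{con}\triangleq\min_{U_1,\dots,U_K}\ \max_{i\in[K]} I(X;U_i\mid S_i),
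\end{equation}
where the minimum is subject to $H(f_i\mid U_i,S_i)=0$ for all $i$. Its value is $\max_i H(f_i\mid S_i)$.

\item[(iii)] Every exact code with causal decoders satisfies
\begin{equation}
\label{eq:causal}
\frac{H(M)}{n}\ge\inf_{U}\ \max_{i\in[K]} I(X;U\mid S_i),
\end{equation}
where the infimum is subject to $H(f_i\mid U,S_i)=0$ for all $i$.
\end{enumerate}
\end{theo}

\begin{proof}
For (i), fix $R>R_{ach}$ and a minimizer $W$ in~\eqref{eq:ach}. Since $S_i$ is a function of $X$, we have $I(X;W\mid S_i)=H(W\mid S_i)-H(W\mid X)$. We can therefore choose real numbers $a,a',b$ with
\[
a<a'<H(W\mid X),\quad b>\max_i H(W\mid S_i),\quad b-a<R .
\]
Let $(\bX,\bW)$ consist of $n$ i.i.d.\ copies of $(X,W)$.

\paragraph{Lists}
When user $i$ observes $\bs$, its list is
\[
L_i(\bs)=\{\bw\in\Gamma^n: P_{\bW|\bS_i}(\bw\mid\bs)\ge q^{-nb}\}.
\]
It has at most $q^{nb}$ words. Let $A(\bx)$ be the set of words that cover $\bx$ and lie on all $K$ lists $L_i(s_i(\bx))$.

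By the weak law of large numbers, $-\frac1n\log P_{\bW|\bS_i}(\bW\mid\bS_i)$ and $-\frac1n\log P_{\bW|\bX}(\bW\mid\bX)$ converge in probability to $H(W\mid S_i)$ and $H(W\mid X)$. Since $\bW$ covers $\bX$, the event
\[
T=\{\bW\in A(\bX)\ \text{ and }\ P_{\bW|\bX}(\bW\mid\bX)\le q^{-na'}\}
\]
has probability tending to one. But $\Pr(T\mid\bX=\bx)\le|A(\bx)|\,q^{-na'}$ for every $\bx$, so
\begin{equation}
\label{eq:many}
\Pr\big(|A(\bX)|<q^{na}\big)\le\Pr(T^c)+q^{n(a-a')}\longrightarrow0 .
\end{equation}

\paragraph{Codebook generation}
Draw $J=\lceil q^{nR}\rceil$ uniformly random orderings of $\Gamma^n$, independently of each other and of the source.

\paragraph{Decoding and encoding}
On receiving $m\in[J]$, user $i$ takes the first word of its list in the $m$-th ordering and applies $g_i$ letter by letter. If its list is empty, it outputs a fixed block. The master node sends the smallest $m$ for which all $K$ outputs are correct, or $m=1$ if there is none.

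\paragraph{Analysis of the error}
Fix $\bx$ with $|A(\bx)|\ge q^{na}$, and let $L\supseteq A(\bx)$ be the union of its $K$ lists. In each ordering, the first word of $L$ is uniform on $L$. It therefore belongs to $A(\bx)$ with probability
\begin{equation}
\label{eq:ratio}
p=\frac{|A(\bx)|}{|L|}\ge\frac{q^{na}}{Kq^{nb}} .
\end{equation}
In that case it lies on every list, so it is the first word of every list. It also covers $\bx$, so all outputs are correct by~\eqref{eq:g}. The probability that all $J$ orderings fail is thus at most $(1-p)^J\le e^{-pJ}$. Averaged over the orderings, the error probability is at most
\[
\Pr\big(|A(\bX)|<q^{na}\big)+\exp\big(-q^{n(R-b+a)}/K\big),
\]
which tends to zero by~\eqref{eq:many} and $b-a<R$. For each $n$, some fixed choice of orderings does at least as well as the average. Since $H(M)\le\log J$, \eqref{eq:escape} now gives $R^*\le R$. This proves~(i).

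\paragraph{Converse}
For an exact code, apply~\eqref{eq:chain} with $(Z,U,B,F)=(\bX,M,\bS_i,f_i(\bX))$. It gives $H(M)\ge nH(f_i\mid S_i)$ for each $i$. Applied to $(X,U_i,S_i,f_i)$, it gives $I(X;U_i\mid S_i)\ge H(f_i\mid S_i)$, and equality holds for $U_i=f_i$. This proves~(ii).

For (iii), put $U(t)=(M,X(1),\dots,X(t-1))$. The chain rule and the independence of the source letters give
\[
H(M)=I(\bX;M)=\sum_{t=1}^n I(X(t);U(t)).
\]
Choose $t$ whose term is at most $H(M)/n$. The variable $U(t)$ contains the message and the past side information of every user. By causality, $(U(t),S_i(t))$ determines $f_i(X(t))$ for every $i$, so the pair $(X(t),U(t))$ is feasible in~\eqref{eq:causal}. By~\eqref{eq:chain}, it satisfies $I(X(t);U(t)\mid S_i(t))\le H(M)/n$ for every $i$.
\end{proof}

\begin{rem}
The infimum in~\eqref{eq:causal} is attained and equals $R_{ach}$, by an argument of~\cite{OrlRoc}. Every $W$ in~\eqref{eq:ach} is feasible in~\eqref{eq:causal}, by~\eqref{eq:g}. Conversely, if $U$ is feasible, then the support of $X$ given $U=u$ is an independent set. Extend it to a set $w_u\in\Gamma$ and put $W=w_U$. Then $X\in W\in\Gamma$ and $I(X;W\mid S_i)\le I(X;U\mid S_i)$ for all $i$. Dropping causality from (iii) would therefore assert that $R^*=R_{ach}$ always holds, which Example~\ref{ex:converse} refutes.
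\end{rem}

{\bf Discussion.}
The form of $R_{ach}$ can be read from the ratio~\eqref{eq:ratio}. The term $H(W\mid S_i)$ measures the length of a list, and $H(W\mid X)$ measures the number of words that would serve equally well. The maximum over the users appears because a union of $K$ lists is at most $K$ times as long as the longest one. The field structure plays no role, and the proof applies unchanged when each $S_i$ is any function of $X$. It does require the master node to know the side information. It therefore does not replace the methods of~\cite{WynZiv,LiAna} in problems where the side information is hidden from the encoder.

\end{document}
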